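# A Short Self-Contained Proof of the RKHS Correspondence for Continuous-Time Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohnishi, Yukawa, Johansson and Sugiyama showed that the Bellman operator of a diffusion maps a reproducing kernel Hilbert space (RKHS) of value functions isomorphically onto an RKHS of costs, and they computed the kernel of the latter. Their proof imports two theorems of kernel theory: the derivative reproducing property, and the absence of polynomials from Gaussian RKHSs. In this paper, we give a short proof that imports neither. The first is replaced by one Cauchy–Schwarz inequality for finite kernel sums, and the second by the observation that the Gaussian feature vector tends weakly to zero at infinity. The proof needs no differentiation in Hilbert space, induction on derivatives, weak compactness, orthonormal basis of the RKHS, or Fourier analysis.

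## 1 Introduction

Reinforcement learning for physical systems is naturally posed in continuous time [2], and kernel methods can estimate a value function (VF) without a fixed set of basis functions [3]. Ohnishi et al. [1] combined the two. Their main theorem identifies an RKHS of VFs with an RKHS of immediate costs. Since costs can be observed, VF estimation becomes kernel regression.

The proof in [1] combines Dynkin's formula with theorems of Zhou [4] and Minh [5]. Other treatments of the derivative reproducing property appear in [6, 7]. Constants are excluded from the Gaussian RKHS in [6, 8], and from wider classes of spaces in [9, 10]. We know of no second proof of the theorem of [1] itself. The natural benchmark is therefore the original argument together with any of these proofs of its two inputs.

In this paper, we prove the theorem directly from the reproducing property, Itô's formula and basic analysis. The proof covers the discounted and undiscounted cases, and the diffusion may be degenerate. Table 1 shows what is removed. The probabilistic step follows the idea of [1], and the simplification lies in the kernel theory.

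**Table 1: Relations to the existing proofs**

| Step | Existing proofs | This work |
|---|---|---|
| Smoothness of RKHS elements | Convergence of difference quotients in the RKHS, one order at a time [4, 6, 7] | One scalar inequality for all orders, up to the boundary |
| Kernel of the cost space | Assembled from representers of derivatives [1, 4] | One Riesz representer, evaluated at a point |
| No constants in the Gaussian RKHS | Explicit description of the space [5, 8], moment problem [9], or Paley–Wiener theorem [10] | Unit vectors whose coordinates tend to zero |

## 2 Problem setting

We use multi-index notation on $\mathbb R^n$, with standard basis $e_1,\dots,e_n$. Fix a Lipschitz continuous policy $\phi$ and a discount factor $\beta\ge0$. The closed-loop state obeys

$$
dx=h^\phi(x(t))\,dt+\eta^\phi(x(t))\,dw, \tag{1}
$$

where $w$ is a Brownian motion. Put $A^\phi:=\eta^\phi(\eta^\phi)^{\mathsf T}$, and write $P_x$ and $E_x$ for probability and expectation when $x(0)=x$. We need the two assumptions of [1] only for this policy.

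**Assumption 1.** The coefficients $h^\phi$ and $\eta^\phi$ are Lipschitz continuous on $\mathbb R^n$.

**Assumption 2.** The state space $\mathcal X\subset\mathbb R^n$ is compact, and its interior $\mathcal O$ is nonempty and invariant: $P_x(x(t)\in\mathcal O)=1$ for all $x\in\mathcal O$ and $t\ge0$.

We read this setting as the proof in [1] does. First, invariance is used in the form that the whole path almost surely remains in $\mathcal O$. Second, $\mathcal X$ is the closure of $\mathcal O$, so that continuous functions on $\mathcal X$ are determined by their values on $\mathcal O$. Neither convention weakens the result. Appendix C shows that the first follows from the assumptions, and that without the second the statement is ambiguous and can be false.

## 3 Overview of the proof

Let $\mathcal H_V$ be the RKHS of VFs, and let $U$ be the differential operator that sends a VF to its cost. The proof has four steps.

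1. Bound the $C^2$ norm of a finite kernel sum by its RKHS norm. By density, $U$ is defined on $\mathcal H_V$ and $f\mapsto Uf(y)$ is bounded.
2. If $Uf=0$, then $e^{-\beta t}f(x(t))$ is a bounded martingale. Hence $f$ is zero when $\beta>0$, and constant when $\beta=0$ and all paths have the same limit.
3. A function in a Gaussian RKHS has an analytic extension that vanishes at infinity, so this constant is zero.
4. Evaluate the Riesz representer of $f\mapsto Uf(y)$ to obtain the kernel formula.

## 4 Theoretical analyses

We first recall the notion of smoothness used in [1, 4].

**Definition 1.** The space $C^s(\mathcal X)$ consists of the continuous functions on $\mathcal X$ that are $s$ times continuously differentiable on $\mathcal O$ and whose derivatives $D^\alpha f$, $|\alpha|\le s$, extend continuously to $\mathcal X$. The extensions are also denoted by $D^\alpha f$. This is a Banach space under the norm

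$$
\|f\|_{C^s}:=\max_{|\alpha|\le s}\ \sup_{x\in\mathcal O}|D^\alpha f(x)|.
$$

The space $C^s(\mathcal X\times\mathcal X)$ is defined in the same way.

For $f\in C^2(\mathcal X)$, put

$$
Uf:=\beta f-\sum_{i=1}^n h_i^\phi\,D^{e_i}f-\frac12\sum_{i,j=1}^n A^\phi_{i,j}\,D^{e_i+e_j}f. \tag{2}
$$

The Bellman equation relating the VF $V^\phi$ to the cost $R^\phi$ is $UV^\phi=R^\phi$. The main theorem is the following.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1 and 2 hold, and let $\mathcal H_V$ be an RKHS with kernel $\kappa^V\in C^4(\mathcal X\times\mathcal X)$. Suppose that one of the following holds:*

*(i) $\beta>0$;*

*(ii) $\kappa^V$ is Gaussian, and there is $x_\infty\in\mathcal O$ such that $P_x(\lim_{t\to\infty}x(t)=x_\infty)=1$ for every $x\in\mathcal O$.*

*Then $U$ is defined on all of $\mathcal H_V$, and:*

*(a) The formula*

$$
\langle Uf,Ug\rangle_{\mathcal H_R}:=\langle f,g\rangle_{\mathcal H_V} \tag{3}
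$$

*makes $\mathcal H_R:=U(\mathcal H_V)$ a Hilbert space, and $U:\mathcal H_V\to\mathcal H_R$ is an isometric isomorphism.*

*(b) The space $\mathcal H_R$ is an RKHS with kernel $\kappa(x,y):=U(K(\cdot,y))(x)$, where*

$$
K(x,y):=\beta\kappa^V(x,y)-\sum_{i=1}^n h_i^\phi(y)D_y^{e_i}\kappa^V(x,y)-\frac12\sum_{i,j=1}^nA^\phi_{i,j}(y)D_y^{e_i+e_j}\kappa^V(x,y). \tag{4}
$$

*Proof.* Appendix A proves two lemmas, and Appendix B deduces the theorem. ∎

**Special case: linear-quadratic regulator.** In case (ii), the Gaussian kernel serves only to exclude nonzero functions that are constant on $\mathcal O$. The RKHS of $(x^{\mathsf T}y)^2$ consists of quadratic forms, and a quadratic form that is constant on an open set is zero. Under the same assumptions on the dynamics, the proof therefore also covers this kernel, which [1] uses for the undiscounted regulator.

## 5 Relations to existing works

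The statements of our two lemmas are known. Our contribution is the shorter route through them to Theorem 1.

First, the embedding in Lemma 1 is contained in [4, Theorem 1], and its pointwise form on open sets is in [6, Corollary 4.36]. Those proofs first construct the derivatives of $x\mapsto\kappa^V(\cdot,x)$ in the RKHS and then deduce the estimate. Zhou uses induction and weak compactness, with a further step for boundary points. The proofs in [6, 7] verify a Cauchy criterion for the difference quotients. We prove the estimate first, on functions already known to be smooth, so these quotients never have to converge in the RKHS.

Second, the features in Lemma 2 are the functions shown to form an orthonormal basis in [5, 8]. The idea of playing analyticity against decay at infinity appears in Karvonen [10, Theorem 2.4], who points to a closely related result in [11]. His theorem covers many more kernels. It obtains analyticity from the Fourier description of the RKHS and the Paley–Wiener theorem, and decay from a separate positivity argument. For the Gaussian kernel, we read both properties from the single formula (A.3), without showing that the features form a basis or even belong to the RKHS.

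Third, letting time tend to infinity along the diffusion to prove injectivity is the idea of [1]. We use its martingale form, which treats both cases with one identity.

Lastly, extending an estimate from finite kernel sums and finding a representer by testing it against kernel sections are classical devices [12, 13].

## 6 Conclusion

We proved the correspondence between VFs and costs from two elementary lemmas and one application of Itô's formula. Both lemmas are tied to the statement itself. Smoothness of the elements of $\mathcal H_V$ is needed to define $U$, and constants must be excluded because $U$ annihilates them when $\beta=0$.

## Appendix A Tools to prove Theorem 1

Write $k_x:=\kappa^V(x,\cdot)$. Inner products and norms without a subscript are those of $\mathcal H_V$. Thus $f(x)=\langle f,k_x\rangle$, and the $k_x$, $x\in\mathcal X$, span a dense subspace.

**Lemma 1.** *If $\kappa^V\in C^4(\mathcal X\times\mathcal X)$, then every $f\in\mathcal H_V$ belongs to $C^2(\mathcal X)$, and*

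$$
\|f\|_{C^2}^2\le\|\kappa^V\|_{C^4}\,\|f\|^2. \tag{A.1}
$$

*Proof.* The space $S:=\operatorname{span}\{k_z: z\in\mathcal O\}$ lies in $C^2(\mathcal X)$. It is dense in $\mathcal H_V$, because continuity of $\kappa^V$ makes $z\mapsto k_z$ continuous.

Let $f\in S$, $x\in\mathcal O$ and $|\alpha|\le2$. Define $\Delta_\delta^\alpha$ by replacing each partial derivative in $D^\alpha$ with the forward difference quotient of step $\delta$. For small $\delta$, we have $\Delta^\alpha_\delta f(x)=\sum_ic_if(z_i)$, a finite sum with $z_i\in\mathcal O$. The Cauchy–Schwarz inequality gives

$$
|\Delta_\delta^\alpha f(x)|^2
=\Big\langle f,\sum_ic_ik_{z_i}\Big\rangle^2
\le\|f\|^2\sum_{i,j}c_ic_j\kappa^V(z_i,z_j)
=\|f\|^2\,\Delta_\delta^{(\alpha,\alpha)}\kappa^V(x,x). \tag{A.2}
$$

By the fundamental theorem of calculus, the difference quotients at the two ends are local averages of the continuous functions $D^\alpha f$ and $D^{(\alpha,\alpha)}\kappa^V$. Letting $\delta\to0$ proves (A.1) on $S$.

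Now let $f\in\mathcal H_V$, and take $f_m\in S$ with $f_m\to f$. By (A.1), the sequence $(f_m)$ is Cauchy in $C^2(\mathcal X)$. Its limit there is $f$, since convergence in either norm implies pointwise convergence. Hence $f\in C^2(\mathcal X)$, and (A.1) passes to the limit. ∎

**Lemma 2.** *If $\kappa^V$ is Gaussian and $f\in\mathcal H_V$ is constant on $\mathcal O$, then $f=0$.*

*Proof.* After rescaling the variables and the kernel, we may take $\kappa^V(x,y)=e^{-|x-y|^2/2}$. For $x\in\mathbb R^n$, put

$$
\Psi(x):=e^{-|x|^2/2}\big(x^\alpha/\sqrt{\alpha!}\,\big)_{\alpha\in\mathbb Z_{\ge0}^n}.
$$

The exponential series gives $\langle\Psi(x),\Psi(y)\rangle_{\ell^2}=e^{-|x-y|^2/2}$. Hence $k_x\mapsto\Psi(x)$, $x\in\mathcal X$, extends to a linear isometry from $\mathcal H_V$ into $\ell^2$. If $a$ is the image of $f$, then $f$ is the restriction to $\mathcal X$ of

$$
F(x):=\langle a,\Psi(x)\rangle_{\ell^2}=e^{-|x|^2/2}\sum_\alpha\frac{a_\alpha x^\alpha}{\sqrt{\alpha!}},\qquad x\in\mathbb R^n. \tag{A.3}
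$$

The power series converges absolutely everywhere, so $F$ is real analytic. Being constant on $\mathcal O$, it is constant on $\mathbb R^n$.

As $|x|\to\infty$, every coordinate of the unit vector $\Psi(x)$ tends to zero. Thus $\Psi(x)\to0$ weakly and $F(x)\to0$. The constant is therefore zero. ∎

## Appendix B Proof of Theorem 1

By Lemma 1, $U$ is a well-defined linear operator on $\mathcal H_V$, and $f\mapsto Uf(y)$ is a bounded functional for each $y\in\mathcal X$.

**Proof of (a).** It suffices to show that $U$ is injective, since (3) then transports the Hilbert space structure along a linear bijection.

Let $Uf=0$, and start (1) at $x\in\mathcal O$. The path stays in the open set $\mathcal O$, where $f$ is $C^2$. Itô's formula [14, Chapter IV, §3] gives

$$
d\big(e^{-\beta t}f(x(t))\big)=-e^{-\beta t}\,Uf(x(t))\,dt+e^{-\beta t}\,\nabla f(x(t))^{\mathsf T}\eta^\phi(x(t))\,dw.
$$

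The drift vanishes, so $e^{-\beta t}f(x(t))$ is a local martingale. It is bounded, and is therefore a martingale. By bounded convergence,

$$
f(x)=\lim_{t\to\infty}E_x\big[e^{-\beta t}f(x(t))\big]=
\begin{cases}
0,&\beta>0,\\
f(x_\infty),&\beta=0\text{ in case (ii)}.
\end{cases}
$$

This holds for every $x\in\mathcal O$. Hence $f=0$ on $\mathcal X$, by continuity in the first case and by Lemma 2 in the second.

**Proof of (b).** Fix $y\in\mathcal X$. By the Riesz representation theorem, there is $r_y\in\mathcal H_V$ with $\langle f,r_y\rangle=Uf(y)$ for all $f\in\mathcal H_V$. Taking $f=k_x$ with $x\in\mathcal O$ and comparing (2) with (4), we find

$$
r_y(x)=\langle k_x,r_y\rangle=Uk_x(y)=K(x,y).
$$

Both ends are continuous in $x$, so $r_y=K(\cdot,y)$ on $\mathcal X$. Consequently $\kappa(\cdot,y)=Ur_y$ belongs to $\mathcal H_R$, and

$$
\langle Uf,\kappa(\cdot,y)\rangle_{\mathcal H_R}=\langle f,r_y\rangle=Uf(y)\qquad\text{for all }f\in\mathcal H_V.
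$$

Thus $\kappa$ is the reproducing kernel of $\mathcal H_R$. ∎

## Appendix C The two conventions of Section 2

Both conventions are used without proof in [1]. We justify them here for completeness.

**Invariance of whole paths.** We use Kunita's theorem [15, Theorem 4.5.1]. It states that, for globally Lipschitz coefficients, the solutions $\xi_t(x)$ of (1) with $\xi_0(x)=x$ have a version that is almost surely jointly continuous in $(t,x)$ and a homeomorphism of $\mathbb R^n$ for every $t\geq 0$.

By Assumption 2, almost surely $\xi_t(x)\in\mathcal X$ for all rational $t\ge0$ and all $x\in\mathcal O\cap\mathbb Q^n$. Since $\mathcal X$ is closed, continuity gives $\xi_t(\mathcal O)\subset\mathcal X$ for all $t$. The set $\xi_t(\mathcal O)$ is open, so it lies in $\mathcal O$.

**Density of the interior.** If $\mathcal X\ne\overline{\mathcal O}$, the extensions in Definition 1 are not unique, so (2) does not determine $U$. Using the ordinary derivatives of a globally smooth kernel does not repair the statement, as the following example shows.

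Take $\mathcal X=[-1,1]\cup\{2\}$, $dx=-x\,dt$ and $\beta=1$. Let $g\in C^\infty(\mathbb R)$ vanish on $[-1,1]$ and equal $1/x$ near $2$, and put $\kappa^V(x,y)=g(x)g(y)$. Assumptions 1 and 2 hold, and $g|_{\mathcal X}$ is a nonzero element of $\mathcal H_V$. However, $Ug=g+xg'$ vanishes on $\mathcal X$, so (a) fails.

For a Gaussian kernel, this convention can be dropped by defining the derivatives of $f$ to be those of its extension $F$ in (A.3). Apply Lemma 1 on a closed ball $B\supset\mathcal X$. Finite kernel sums centred in $\mathcal X$ have the same RKHS norm over $B$ as over $\mathcal X$, so density gives $\|F\|_{C^2(B)}\le C\|f\|$ on $\mathcal H_V$. Appendix B then applies with two changes. Lemma 2, whose proof does not use the convention, finishes both cases of (a). In (b), the identity $Uk_x(y)=K(x,y)$ holds directly for all $x\in\mathcal X$.
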